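# The Squared Norm under Sparse Deep Posteriors at Low Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ročková (2020) proved a Bernstein–von Mises theorem for the squared $L^2$-norm of a regression function under spike-and-slab ReLU priors, provided that the smoothness $\alpha$ exceeds half the dimension $p$. We ask what this posterior does for rougher functions. We show that the threshold is sharp: for $\alpha<p/2$ and a generic Hölder function, the coverage of credible intervals has limit inferior zero. The posterior nevertheless remains asymptotically normal, with the efficient variance, for every $\alpha>0$. This second statement holds for all but a vanishing fraction of the values of two variance parameters near their nominal values. For $\alpha>p/4$ the center is displaced by a deterministic amount. At the nominal values, the formula for this amount is the posterior spread minus the risk of the posterior mean, up to an observable term. A correction by the residual sum of squares restores the efficient theorem for $\alpha>p/4$. The limit theorems use only the Gaussian top layer and allow an arbitrary prior on the hidden layers.

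## 1 Introduction

Posterior distributions over sparse ReLU networks recover a regression function at nearly the minimax rate without knowledge of its smoothness (Polson and Ročková, 2018). Whether their credible sets can be trusted is a finer question. For a real-valued summary of the function it is usually settled by a Bernstein–von Mises (BvM) theorem. Wang and Ročková (2020), henceforth WR20, gave such theorems for the average of the function and for its squared norm.

Their model, which is also ours, is

$$Y_i=f_0(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n,$$

with fixed $x_i\in[0,1]^p$. We identify a function with its vector of values at the design points. We write $f\cdot g$ and $|f|$ for the Euclidean product and norm, and $\|f\|_n^2=|f|^2/n$. The functional and its efficient centering are

$$\Psi(f)=\|f\|_n^2,\qquad \hat\Psi=\Psi(f_0)+2f_0\cdot\epsilon/n .$$

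**Definition 1.1.** The posterior of $\Psi(f)$ is *asymptotically normal* with centering $\Psi_n$ and bounded variance $V_n$ if the bounded Lipschitz distance between the posterior law of $\sqrt n(\Psi(f)-\Psi_n)$ and $N(0,V_n)$ tends to zero in probability. The *BvM theorem holds* if one can take $\Psi_n=\hat\Psi$ and $V_n=4\|f_0\|_n^2$.

WR20 prove the BvM theorem for $\alpha$-Hölder $f_0$ with $p/2<\alpha<p$. The estimation problem itself has no threshold for the root-$n$ rate, since $\|Y\|_n^2-1$ attains it for every bounded $f_0$. What, then, happens to the posterior below $p/2$? The restriction could be an artifact of the proof. The posterior could widen and remain honest. It could also stay narrow and move to the wrong place. Remark 4.1 of WR20 suggests that some form of normality might survive, but leaves the matter there.

We find that the posterior stays narrow and moves.

1. At every smoothness, the posterior of $\sqrt n(\Psi(f)-\hat\Psi)$ is asymptotically the efficient normal law convolved with the law of an explicit shift (Theorem 3.1).
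2. For most values of two variance parameters near one, the shift is asymptotically constant under the posterior for every $\alpha>0$. For $\alpha>p/4$ it is also asymptotically nonrandom, and we identify it (Theorem 3.2). Theorem 3.3 gives a counterpart for the unperturbed posterior.
3. For the unperturbed adaptive posterior of WR20, the threshold $p/2$ is sharp. A computable correction lowers it to $p/4$ (Theorem 4.1).
4. For most values of the variance parameters, no other prior on the hidden layers removes the failure while keeping the near-minimax rate (Theorem 4.2).

The closest results below $p/2$ concern priors with explicit densities. Castillo and Rousseau (2015) treat series priors with $K_n$ terms in the one-dimensional white noise model. They reach smoothness above $1/4$ after subtracting $2K_n/n$ from the functional. Rosa (2026) derives such corrections by Stein's method, as divergences of vector fields, for priors with positive densities on finite-dimensional models. Our integration by parts is of the same kind, but we keep a remainder that his conditions require to be negligible. For sparse networks this remainder dominates, and the divergence correction alone fails.

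Cox (1993) and Freedman (1999) found a mismatch between posterior spread and frequentist error for conjugate priors. Rivoirard and Rousseau (2012) showed that adaptation can bias linear functionals. Credible sets for the whole function under modified network priors are studied in *Adaptive deep credible sets* (2026). We know of no earlier limit theorem for the squared norm below $p/2$ under a network prior. The device behind Theorems 3.2 and 3.3, averaging over a parameter to concentrate the conjugate energy, comes from spin glass theory (Ghirlanda and Guerra, 1998; Panchenko, 2013).

Section 2 describes the priors and their concentration. Section 3 contains the limit theorems, and Section 4 determines the threshold. Section 5 is a discussion. Proofs are in the Supplemental Material.

## 2 Deep ReLU Networks

A network with $L$ hidden layers of width $12pN$ computes

$$Z_0(x)=x,\qquad Z_l(x)=\max\{W_lZ_{l-1}(x)+b_l,\,0\},\qquad f(x)=W_{L+1}Z_L(x)+b_{L+1}.$$

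We write $f=\zeta'Z$. Here $Z=(Z_L,1)$ consists of $d=12pN+1$ features, and $\zeta\in\mathbb R^d$ is the top layer.

### 2.1 Spike-and-Slab Priors

The *network prior* is the adaptive prior of WR20. The width parameter has $\pi(N)\propto\lambda^N/N!$ for $N\ge1$. Given $N$, the number $s$ of nonzero hidden parameters has $\pi(s)\propto e^{-\lambda_ss}$ on its possible range. The constants $\lambda,\lambda_s$ are positive. The positions of the nonzero parameters are uniformly distributed, their values are uniform on $[-1,1]$, and $\zeta\sim N(0,I_d)$. The depth satisfies

$$8+(\lfloor\log_2n\rfloor+5)(1+\lceil\log_2p\rceil)\le L\le C\log n. \tag{1}$$

WR20 describe their networks as uniformly bounded, but compute with an untruncated Gaussian top layer. We use the untruncated prior.

### 2.2 Gaussian Top Layers

Most of our results hold in greater generality. A prior has a *Gaussian top layer* if $f=\zeta'Z$, where $Z$ is any random vector of $d$ functions, $d$ may be random with finite mean, and $\zeta\mid Z\sim N(0,\kappa^{-1}I_d)$. The prior may depend on $n$. We denote it by $\Pi_\kappa$ and consider the posteriors

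$$d\Pi_\theta(\,\cdot\mid Y)\propto e^{-\beta|Y-f|^2/2}\,d\Pi_\kappa,\qquad \theta=(\beta,\kappa)\in[1/2,1]^2 .$$

Thus $1/\beta$ is the working noise variance and $1/\kappa$ is the top layer variance. The *ordinary posterior*, used by WR20, has $\theta=(1,1)$. Values $\beta<1$ give fractional posteriors, whose semiparametric theory is developed by L'Huillier et al. (2023).

Posterior expectation and variance are written $\langle\cdot\rangle$ and $\mathrm{Var}$, and $\bar f=\langle f\rangle$. Expectation over the noise is $E_0$. The symbols $E$, $o_P$ and $O_P$ refer to all sources of randomness together. Throughout, $\|f_0\|_n\le K$ for a fixed $K$, and $f_0$ may depend on $n$.

### 2.3 Posterior Concentration

Our only further assumption on the prior is that, for some $\xi_n\to0$ with $n\xi_n^2\ge2$,

$$E_0\big\langle|f-f_0|^2+|\zeta|^2+d\big\rangle\le n\xi_n^2. \tag{C}$$

Let $\mathcal H^\alpha(K)$ be the closed $\alpha$-Hölder ball of radius $K$ on $[0,1]^p$. We take $\alpha\le p$, since smoother functions belong to a ball with $\alpha=p$.

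**Lemma 2.1.** *For the network prior and large $n$, (C) holds with $\xi_n=n^{-\alpha/(2\alpha+p)}\log^3n$. This is uniform over designs, $f_0\in\mathcal H^\alpha(K)$ and $\theta\in[1/2,1]^2$.*

This is a moment version of the known contraction rate, with a larger logarithmic factor. It is proved in Section 6.2.

## 3 Semi-parametric Limit Theorems

Write

$$h=f-f_0,\qquad \ell=\epsilon\cdot h-\tfrac12|h|^2=\tfrac12\big(|\epsilon|^2-|Y-f|^2\big),\qquad J=\kappa|\zeta|^2-d .$$

Here $\ell$ is the log-likelihood ratio, and $J$ measures the response of the prior to a rescaling of the network. Since $n\hat\Psi=|Y|^2-|\epsilon|^2$, expanding $|Y|^2=|f+(Y-f)|^2$ gives the exact identity

$$\sqrt n\,(\Psi(f)-\hat\Psi)=G+B,\qquad G=\frac{2}{\sqrt n}\Big\{\frac J\beta-f\cdot(Y-f)\Big\},\qquad B=\frac2{\sqrt n}\Big\{\ell-\frac J\beta\Big\}. \tag{2}$$

Put $V=4\|f_0\|_n^2/\beta$, and define the risk, the posterior spread and the divergence term by

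$$R_n=E_0\|\bar f-f_0\|_n^2,\qquad S_n=E_0\big\langle\|f-\bar f\|_n^2\big\rangle,\qquad D_n=\frac{E_0\langle J\rangle}{\beta n}.$$

**Theorem 3.1.** *Let the prior have a Gaussian top layer and satisfy (C).*

*(i) For all real $t_1,t_2$, with $C$ depending only on $K$,*

$$E_0\Big|\big\langle e^{it_1G+it_2B}\big\rangle-e^{-Vt_1^2/2}\big\langle e^{it_2B}\big\rangle\Big|\le C(t_1^2+t_2^2)\,\xi_n .$$

*(ii) The posterior of $\Psi(f)$ is asymptotically normal with centering $\hat\Psi$ and variance $V$ if and only if $B=o_P(1)$. This holds when $\xi_n=o(n^{-1/4})$.*

*(iii) For every $n$ we have $\langle G\rangle=0$, and the bias $b_n=E_0\langle\Psi\rangle-\Psi(f_0)$ equals*

$$b_n=(2\beta-1)S_n-R_n-2D_n. \tag{3}$$

*Proof.* See Section 6.4. WR20 shift the top layer along a projection of $f_0$ on the features. We instead rescale it, which moves $f$ along $f$ itself and needs no approximation. ∎

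**Remark 3.1.** The term $-2D_n$ corresponds to the $2K_n/n$ of Castillo and Rousseau (2015). It is removed by adding the observable quantity $2J/n$ to the functional. It is also negligible if the features carry a common independent half-Cauchy scale $\tau$, since integration by parts in $\log\tau$ then gives $\langle J\rangle=\langle\tanh\log\tau\rangle$.

What remains at $\beta=1$ is $S_n-R_n$. The posterior therefore underestimates the squared norm by exactly the amount by which it underestimates its own squared error.

### 3.1 Squared $L^2$-norm Functional

When $\xi_n$ is larger than $n^{-1/4}$, the shift $B$ may diverge. Its posterior fluctuations typically still vanish.

**Theorem 3.2.** *Let $\theta$ be uniform on $[1-\delta_n,1]^2$, independently of the data, where $0<\delta_n\le1/2$. Let the prior have a Gaussian top layer and satisfy (C) at every point of this square.*

*(i) If $\xi_n^2=o(\delta_n)$, the posterior of $\Psi(f)$ is asymptotically normal with centering $\langle\Psi\rangle$ and variance $V$.*

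*(ii) If $n^{1/4}\xi_n^{3/2}=o(\delta_n)$, the centering can be taken to be $\hat\Psi+b_n$, with $b_n=b_n(\theta)$ as in (3).*

*Proof.* See Section 6.5. ∎

By Markov's inequality, the conclusions hold uniformly over deterministic $\theta$ outside a vanishing fraction of the square. For the network prior, take $\delta_n=1/\log n$, so that $V$ is asymptotically the efficient variance. Lemma 2.1 then gives (i) for **every** $\alpha>0$ and (ii) for $\alpha>p/4$.

Suppose in case (ii) that $\delta_n\to0$ and that $\|f_0\|_n$ is bounded away from zero. For most $\theta$, the equal-tailed credible interval of level $2\Phi(z)-1$ then has coverage

$$\Phi(z-\mu_n)-\Phi(-z-\mu_n)+o(1),\qquad \mu_n=\frac{\sqrt n\,b_n}{2\|f_0\|_n}.$$

It attains its nominal level if and only if the right side of (3) is $o(n^{-1/2})$.

### 3.2 Linear Functionals

One can also keep the ordinary posterior and average over the strength of the signal. This determines the law of the first-order term of $\Psi$, which is a linear functional with a non-constant weight.

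**Theorem 3.3.** *Let $\theta=(1,1)$ and $f_0=ua$, where $\|a\|_n\le K$ and $u$ is uniform on $[1/2,1]$, independently of the noise. Let the prior have a Gaussian top layer and satisfy (C) for every such $u$. Then the posterior of $\Psi_a(f)=a\cdot f/n$ is asymptotically normal with centering $\langle\Psi_a\rangle$ and variance $\|a\|_n^2$.*

*If $\xi_n=o(n^{-1/6})$, the centering can be taken to be $\Psi_a(Y)-(R_n+D_n)/u$, and*

$$B=\sqrt n\,\big\{\|f-f_0\|_n^2-2R_n-2D_n\big\}+o_P(1). \tag{4}$$

*Proof.* See Section 6.5. ∎

Suppose that $\xi_n=o(n^{-1/6})$ and $D_n=o(n^{-1/2})$. Then $\Psi_a$ is efficiently centered if and only if $R_n=o_P(n^{-1/2})$. By (4) and Theorem 3.1(ii), the BvM theorem for $\Psi$ holds if and only if the loss of a posterior draw is twice the risk of the posterior mean, to within $o_P(n^{-1/2})$.

## 4 Adaptive Priors and the Threshold

Formula (3) leaves room for a cancellation between spread and risk. We now show that such a cancellation does not rescue the network prior.

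Call the design *regular* if, for some $c>0$ and all large $n$, every cube in $[0,1]^p$ of volume $v\ge n^{-1}\log^2n$ contains between $cnv$ and $nv/c$ design points. Grids are regular.

Let $\mathsf P$ be the orthogonal projection of $\mathbb R^n$ on the piecewise polynomials of degree less than $p$, for a partition into equal cubes whose number is of order $n/\log n$. Define the corrected functional

$$\tilde\Psi=\Psi(f)+\frac1n\Big\{|Y-f|^2-|Y-\mathsf PY|^2-\operatorname{rank}\mathsf P+2J\Big\}.$$

It does not involve $\alpha$.

**Theorem 4.1.** *Consider the ordinary posterior under the network prior, with $f_0\in\mathcal H^\alpha(K)$.*

*(i) If $\alpha>p/2$, the BvM theorem holds for $\Psi$.*

*(ii) Let $\alpha<p/2$ and let the design be regular. For every $f_0$ in a residual subset of $(\mathcal H^\alpha(K),\|\cdot\|_\infty)$,*

$$\limsup_{n\to\infty}\;E_0\,\Pi\Big(\Psi(f)<\Psi(f_0)-\frac{n^{-2\alpha/(2\alpha+p)}}{\log^2n}\;\Big|\;Y\Big)=1 .$$

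*In particular, the coverage of the equal-tailed credible interval of any fixed level has limit inferior zero. The same is true for $\Psi(f)+2J/n$.*

*(iii) If $\alpha>p/4$, the posterior of $\tilde\Psi$ is asymptotically normal with centering $\hat\Psi$ and variance $4\|f_0\|_n^2$.*

*Proof.* See Section 6.6. ∎

Part (i) is the result of WR20, included for comparison. The error in (ii) exceeds $n^{-1/2}$ by a power of $n$. The correction in (iii) in effect recenters the posterior at a classical projection estimator, and $p/4$ is the familiar threshold for efficient estimation of quadratic functionals (Bickel and Ritov, 1988).

The proof of (ii) combines a category argument in the style of Freedman (1965) with the random bumps of minimax testing (Ingster and Suslina, 2003). Fix a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$. For an integer $q$ and independent uniform signs $\omega_l$, put

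$$g_q(x)=\sum_{l\in\{0,\dots,q-1\}^p}\omega_l\,q^{-\alpha}\psi(qx-l). \tag{5}$$

The Hölder norms of these functions are bounded uniformly in $q$ and in the signs.

For most $\theta$, the failure occurs along the whole sequence, at randomly chosen functions, and whatever the hidden layers are.

**Theorem 4.2.** *Let $\alpha<p/2$, let the design be regular, and draw $\theta$ as in Theorem 3.2 with $\delta_n\ge1/\log n$. Take any prior with a Gaussian top layer that satisfies (C) on the square, uniformly over $\mathcal H^\alpha(K)$, with $\xi_n=n^{-\alpha/(2\alpha+p)}\log^cn$ for some $c\ge0$. Fix $f_*$ of Hölder norm less than $K$, and let*

$$f_0=f_*+\eta\sum_{j\ge1}j^{-2}U_j\,g_{2^j}.$$

*Here the $U_j$ are uniform on $[0,1]$, all variables are independent, and $\eta>0$ is small enough that always $f_0\in\mathcal H^\alpha(K)$. Then, for some constant $c'$,*

$$E\;\Pi_\theta\Big(|\Psi(f)-\Psi(f_0)|\le n^{-2\alpha/(2\alpha+p)}\log^{-c'}n\;\Big|\;Y\Big)\to0 .$$

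*Proof.* See Section 6.7. One resolution level of $f_0$ changes the true squared norm by more than it changes the posterior center. ∎

## 5 Discussion

The results describe three regimes for the sparse deep posterior of the squared norm. Above $p/2$ it is valid. Between $p/4$ and $p/2$, for most variance parameters, it is the efficient normal law displaced by the deterministic amount (3). At lower smoothness it keeps the efficient normal shape for most variance parameters. The width of the credible interval therefore gives no warning that its coverage has been lost.

Two cases remain open. We do not settle the boundary $\alpha=p/2$. We also do not prove that $\theta=(1,1)$ lies outside the exceptional sets of Theorems 3.2 and 4.2 for the network prior. The results that apply to the ordinary posterior are Theorems 3.1, 3.3 and 4.1. By (4), for $\alpha>p/4$ and most signal strengths, its normality with the efficient variance reduces to one question: whether $\|f-f_0\|_n^2$ concentrates under the posterior to within $o(n^{-1/2})$.

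## 6 Supplemental Material

### 6.1 Rudiments

Write $k=n\xi_n^2$ and $n_*=n^{p/(2\alpha+p)}$. Constants $C$ may change from line to line.

The derivative of the log posterior density with respect to $\epsilon_i$ is $\beta(h_i-\langle h_i\rangle)$. For smooth $\phi$ with $|\phi|,|\phi'|\le1$, Gaussian integration by parts (Stein, 1981) therefore gives

$$E_0\big\langle(\epsilon\cdot h)\,\phi(\epsilon\cdot h)\big\rangle=E_0\big\langle|h|^2\phi'(\epsilon\cdot h)+\beta\,h\cdot(h-\langle h\rangle)\,\phi(\epsilon\cdot h)\big\rangle .$$

The derivatives are integrable by (C), and the right side is at most $3k$. Take first $\phi=1$, and then $\phi=\tanh$ together with $|x|\le x\tanh x+1$. This yields

$$E_0\langle\epsilon\cdot h\rangle=\beta nS_n,\qquad E_0\big\langle|\epsilon\cdot h|+|\ell|+|J|\big\rangle\le Ck. \tag{6}$$

Also $E_0\langle|h|^2\rangle=n(R_n+S_n)$.

Asymptotic normality in Definition 1.1 is equivalent to the convergence to zero, in probability and at each argument, of the difference of the characteristic functions. This follows from Lévy's theorem along subsequences on which the variance converges.

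### 6.2 Posterior Concentration Rate

Lemma 2.1 is the case $w=\epsilon$ of the next statement. The general case is needed for Theorem 4.1. Put $\mathcal C=s+d+|\zeta|^2$.

**Lemma 6.1.** *Let $Y=f_1+w$ with $f_1\in\mathcal H^\alpha(K)$ and $\alpha\le p$. Suppose that $Ee^{w\cdot v}\le e^{|v|^2}$ for all $v\in\mathbb R^n$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the law of $w$ from $N(0,I_n)$. Put $h_1=f-f_1$ and $\ell_1=w\cdot h_1-|h_1|^2/2$. For the network prior, uniformly in $\theta\in[1/2,1]^2$,*

$$E\big\langle|h_1|^2+(\ell_1)_++\mathcal C\big\rangle\le C\,(n_*\log^3n+\mathrm{KL})\log^2n .$$

*Proof.* Consider two networks of the same architecture, with $d\le j$, top weights bounded by $\sqrt j$, and parameters differing by at most $r$. By induction, their neurons in layer $l$ are bounded by $j^l$ and differ by at most $lj^lr$. Their outputs therefore differ by at most

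$$(L+1)j^{L+2}r. \tag{7}$$

*Prior mass.* Theorem 5 of Schmidt-Hieber (2020) gives the following for $\alpha\le p$, every integer $m\ge1$ and every $N\ge C$. There is a network with parameters in $[-1,1]$, width at most $12pN$, depth $8+(m+5)(1+\lceil\log_2p\rceil)$ and at most $CNm$ nonzero parameters, whose uniform distance from $f_1$ is at most $C(N2^{-m}+N^{-\alpha/p})$.

Take $m=\lfloor\log_2n\rfloor$ and $N=\lceil n_*\rceil$. By (1), we can reach depth $L$ by inserting identity layers at the input. The resulting width and sparsity pattern have prior probability at least $e^{-Cn_*\log^2n}$. By (7), changing each of the $O(n_*\log n)$ free parameters by at most $e^{-C\log^2n}$ changes the output by at most $1/n$. Hence

$$\Pi_\kappa\big(|h_1|^2\le Cn_*\big)\ge e^{-Cn_*\log^3n}.$$

Let $F=\log\int e^{\beta\ell_1}d\Pi_\kappa$. Restrict the integral to this event, and apply Jensen's inequality and $Ew=0$. This gives

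$$-EF\le Cn_*\log^3n. \tag{8}$$

*Complexity.* For a small $c>0$ we have $\int e^{c\mathcal C}d\Pi_\kappa\le C$, by the geometric, Poisson and chi-squared tails. Jensen's inequality gives

$$c\langle\mathcal C\rangle\le\log\int e^{c\mathcal C+\beta\ell_1}d\Pi_\kappa-F .$$

Under standard normal noise, $e^{\beta\ell_1}$ has mean at most one. By the Donsker–Varadhan inequality, the first term on the right thus has expectation at most $\mathrm{KL}+C$. With (8),

$$E\langle\mathcal C\rangle\le C(n_*\log^3n+\mathrm{KL}). \tag{9}$$

*Entropy.* For $j\le n$, the networks with $\mathcal C\le j$ have at most $j^2(Lj^2)^j$ architectures, each with at most $j$ free parameters. By (7), the corresponding functions $h_1$ have a uniform $1/n$-net $\mathcal N_j$ with log-cardinality at most $Cj\log^2n$.

The assumption on $w$ gives $E\exp\{(w\cdot v-|v|^2/8)/8\}\le1$ for each $v$. Averaging the same assumption over $v\sim N(0,I_n/4)$ gives $Ee^{|w|^2/8}\le2^{n/2}$. For a large $C_1$, the variable

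$$M=\max\Big\{0,\ |w|^2-4n,\ \max_{j\le n}\max_{v\in\mathcal N_j}\big(w\cdot v-|v|^2/8-C_1j\log^2n\big)\Big\}$$

therefore satisfies $Ee^{M/8}\le3$. Use the net with $j=\lceil\mathcal C\rceil$ when $\mathcal C\le n$, and $w\cdot h_1\le|h_1|^2/4+|w|^2$ otherwise. For every network we obtain

$$\ell_1\le-\tfrac14|h_1|^2+C\,\mathcal C\log^2n+M+|w|/\sqrt n. \tag{10}$$

Now (9) and (10) bound $E\langle(\ell_1)_+\rangle$. Jensen's inequality applied to $e^{-F}=\langle e^{-\beta\ell_1}\rangle$ gives $\beta\langle\ell_1\rangle\ge F$. Together with (8)–(10), this bounds $E\langle|h_1|^2\rangle$. ∎

### 6.3 Preparations for the Main Theorems

Let $t$ range over an interval $I$ of length $\delta\le1$. Consider a random $C^2$ function $F(t)=\log\int e^{H_t}$, with

$$F'=\langle\dot H\rangle,\qquad F''=\mathrm{Var}(\dot H)+\langle\ddot H\rangle,$$

where dots denote derivatives in $t$. Call $F$ *admissible* if $E\langle|\dot H|+|\ddot H|\rangle\le Ck$ for every $t\in I$.

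**Lemma 6.2.** *Let $F$ and $\tilde F$ be admissible. Then*

$$\frac1\delta\int_IE\,\mathrm{Var}(\dot H)\,dt\le\frac{Ck}\delta. \tag{11}$$

*If $E|F(t)-\tilde F(t)|\le\Delta$ for every $t\in I$, where $0<\Delta\le k$, then*

$$\frac1\delta\int_IE|F'-\tilde F'|\,dt\le\frac{C\sqrt{k\Delta}}\delta. \tag{12}$$

*Proof.* The integral of $\mathrm{Var}(\dot H)$ over $I$ is the increment of $F'$ minus the integral of $\langle\ddot H\rangle$. This proves (11), and also $E\int_I|F''|\le Ck$.

For $\phi\in C^2(I)$ and $0<r\le\delta$ we have

$$\int_I|\phi'|\le\frac{18}r\int_I|\phi|+r\int_I|\phi''| .$$

To see this, partition $I$ into intervals of a length $r'\in[r/2,r]$. On each of them, the mean value theorem between points of the first and last thirds gives $\min|\phi'|\le9\,r'^{-2}\int|\phi|$. Moreover $|\phi'|$ exceeds this minimum by at most $\int|\phi''|$.

Taking $\phi=F-\tilde F$ and $r=\delta\sqrt{\Delta/k}$ proves (12). ∎

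We apply the lemma to $F=\log\int e^{\beta\ell}d\Pi_\kappa$ in three ways.

- For $t=\beta$, we have $\dot H=\ell$ and $\ddot H=0$.
- For $t=\kappa$, we have $\dot H=-J/(2\kappa)$ and $\ddot H=-d/(2\kappa^2)$.
- For $t=u$ in Theorem 3.3, substitute $\zeta=u\zeta^\circ$ and put $h^\circ=(\zeta^\circ)'Z-a$. Up to terms free of $u$,
$$H_u=u\,\epsilon\cdot h^\circ-\tfrac12u^2\big(|h^\circ|^2+|\zeta^\circ|^2\big)+d\log u .$$
In the original variables, $\dot H=A/u$ with $A=\epsilon\cdot h-|h|^2-J$, and $\ddot H=-(|h|^2+|\zeta|^2+d)/u^2$.

In each case the first two derivatives of the integral over the top layer are bounded by $C(\epsilon,n)\,d$. Indeed, $e^{\beta\ell}$ times a polynomial in $h$ is bounded, and the prior second moment of $J$ given $Z$ is $2d$. Since $d$ has finite prior mean, differentiation under the integral is justified. Admissibility follows from (C) and (6).

We also have $\nabla_\epsilon F=\beta\langle h\rangle$. The Gaussian Poincaré inequality thus bounds the sampling variance of $F$ by $k$. Apply (12) with $\tilde F$ computed from an independent noise vector and $\Delta=\sqrt{2k}$. By Jensen's inequality, in all three cases,

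$$\frac1\delta\int_IE_0\big|\langle\dot H\rangle-E_0\langle\dot H\rangle\big|\,dt\le\frac{Ck^{3/4}}\delta. \tag{13}$$

### 6.4 Proof of Theorem 3.1

Let $\mathcal E=\zeta\cdot\nabla_\zeta$, so that $\mathcal Ef=f$. Given $Y$ and $Z$, the top layer has a nondegenerate normal density $\pi$, and

$$\operatorname{div}(\zeta\pi)=\{\beta f\cdot(Y-f)-J\}\,\pi .$$

Integrate by parts and then average over $Z$. For $\varphi=\exp(it_1G+it_2B)$ this gives

$$\langle G\varphi\rangle=\frac2{\beta\sqrt n}\langle\mathcal E\varphi\rangle. \tag{14}$$

Put $\Gamma=\{f\cdot(Y-f)-2\kappa|\zeta|^2/\beta\}/n$. Direct differentiation shows that

$$\mathcal EB=2\sqrt n\,\Gamma,\qquad \mathcal EG=2\sqrt n\,\big(\|f\|_n^2-\Gamma\big).$$

Let $\Xi=\big\langle|\Psi(f)-\Psi(f_0)|+|\Gamma|\big\rangle$. We have $f\cdot(Y-f)=f_0\cdot\epsilon-f_0\cdot h+h\cdot\epsilon-|h|^2$. Hence (C), the Cauchy–Schwarz inequality and $\xi_n\ge n^{-1/2}$ give $E_0\Xi\le C\xi_n$. The same bounds justify the averaging over $Z$ in (14).

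Let $\chi(t_1,t_2)=\langle\varphi\rangle$. By (14),

$$\partial_{t_1}\chi=-\frac4\beta\Big\langle\big\{t_1\|f\|_n^2+(t_2-t_1)\Gamma\big\}\varphi\Big\rangle=-Vt_1\chi+r,\qquad |r|\le C(|t_1|+|t_2|)\,\Xi .$$

Multiply by $e^{Vt_1^2/2}$ and integrate in $t_1$ from zero. This yields

$$\big|\chi(t_1,t_2)-e^{-Vt_1^2/2}\chi(0,t_2)\big|\le C(t_1^2+t_2^2)\,\Xi,$$

which proves (i). With $t_2=0$, it also shows that $G$ is asymptotically $N(0,V)$ under the posterior, and in particular $G=O_P(1)$.

With $t_1=t_2=t$, the posterior characteristic function of (2) is $e^{-Vt^2/2}\langle e^{itB}\rangle+o_P(1)$. Since $V$ is bounded, the normality in (ii) is equivalent to $\langle e^{itB}\rangle\to1$ in probability for each $t$, that is, to $B=o_P(1)$. By (6), $E_0\langle|B|\rangle\le C\sqrt n\,\xi_n^2$. This proves (ii).

Finally, (14) with $\varphi=1$ gives $\langle G\rangle=0$. Since $E_0\hat\Psi=\Psi(f_0)$, it follows from (6) that

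$$b_n=E_0\langle B\rangle/\sqrt n=2\beta S_n-(R_n+S_n)-2D_n. \qquad∎$$

### 6.5 Proofs of Theorems 3.2 and 3.3

*Theorem 3.2.* Apply (11) and (13) in $\beta$ for each fixed $\kappa$, and in $\kappa$ for each fixed $\beta$. By the definition of $B$,

$$E\,\mathrm{Var}(B)\le\frac{C\xi_n^2}{\delta_n},\qquad E\big|\langle B\rangle-\sqrt n\,b_n\big|\le\frac{Cn^{1/4}\xi_n^{3/2}}{\delta_n}. \tag{15}$$

By (2) and $\langle G\rangle=0$,

$$\sqrt n\,(\Psi(f)-\langle\Psi\rangle)=G+(B-\langle B\rangle),\qquad \sqrt n\,(\langle\Psi\rangle-\hat\Psi)=\langle B\rangle .$$

Theorem 3.1(i) is uniform in $\theta$, so the first bound in (15) proves (i). The hypothesis of (ii) implies that of (i), and the second bound then proves (ii). ∎

*Theorem 3.3.* Since $f_0=f-h$,

$$\sqrt n\,\{\Psi_a(f)-\Psi_a(Y)\}=-\frac{f_0\cdot(Y-f)}{u\sqrt n}=\frac G{2u}+\frac A{u\sqrt n}.$$

The first term has posterior mean zero and is asymptotically $N(0,\|a\|_n^2)$. By (11) with $t=u$, we have $E\,\mathrm{Var}(A)\le Ck=o(n)$. This proves the first claim.

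If $\xi_n=o(n^{-1/6})$, then $k^{3/4}=o(\sqrt n)$. Hence (11), (13) and (6) give

$$A=E_0\langle A\rangle+o_P(\sqrt n)=-n(R_n+D_n)+o_P(\sqrt n).$$

This identifies the centering. Formula (4) follows from $\sqrt nB=2A+|h|^2$. ∎

### 6.6 Proof of Theorem 4.1

Part (i) follows from Lemma 2.1 and Theorem 3.1(ii).

For (iii), put $Q=|Y-\mathsf PY|^2+\operatorname{rank}\mathsf P$. By (2),

$$\sqrt n\,(\tilde\Psi-\hat\Psi)=G-(Q-|\epsilon|^2)/\sqrt n .$$

With $v=f_0-\mathsf Pf_0$, we have

$$Q-|\epsilon|^2=|v|^2+2v\cdot\epsilon-\big(|\mathsf P\epsilon|^2-\operatorname{rank}\mathsf P\big).$$

Taylor approximation gives $|v|^2\le Cn(n/\log n)^{-2\alpha/p}$, which is $o(\sqrt n)$ for $\alpha>p/4$. The other two terms are centered with variance $o(n)$. Theorem 3.1(i) now proves (iii).

We turn to (ii). On a regular design, the summands of (5) are orthogonal vectors. If $(2q)^p\le n/\log^2n$, their squared lengths are of order

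$$\rho=nq^{-2\alpha-p},\qquad\text{and}\qquad |g_q|^2\asymp nq^{-2\alpha}. \tag{16}$$

The value of $|g_q|$ does not depend on the signs.

*A perturbation that the posterior misses.* Fix a smooth $f_1$ with $\alpha$-Hölder norm less than $K$. Choose $\eta>0$ so that $f_0=f_1+g$, with $g=\eta g_q$, lies in $\mathcal H^\alpha(K)$ for all $q$ and all signs. Take $q\asymp(n\log^3n)^{1/(2\alpha+p)}$, so that $\rho\asymp\log^{-3}n$. Write $r_n=n^{-2\alpha/(2\alpha+p)}/\log^2n$. Since $\alpha<p/2$,

$$\|g\|_n^2/r_n\to\infty,\qquad \sqrt n\,r_n\to\infty .$$

Regard $w=\epsilon+g$, with random signs, as noise around $f_1$. For large $n$ it satisfies the moment assumption of Lemma 6.1. The equal mixture of $N(\pm\sqrt x,1)$ has divergence at most $\log\cosh x\le x^2/2$ from $N(0,1)$, by the chi-squared bound. Summing over the orthogonal bumps gives $\mathrm{KL}\le C\rho|g|^2$.

Since $f_1$ is smooth, Lemma 6.1 applies with smoothness $p$. It gives

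$$E\big\langle(\ell_1)_++d\big\rangle\le C\big(n^{1/3}\log^5n+|g|^2/\log n\big)=o(|g|^2).$$

For each $n$, fix signs for which the same bound holds conditionally. The log-likelihood ratios at $f_0$ and $f_1$ are related by $\ell=\ell_1-\epsilon\cdot g-|g|^2/2$. Also $-J\le d$. Therefore

$$\sqrt n\,B\le2(\ell_1)_++2d-2\epsilon\cdot g-|g|^2=-(1+o_P(1))\,|g|^2 .$$

Both $G$ and $\sqrt n(\hat\Psi-\Psi(f_0))$ are $O_P(1)$. By (2), the function

$$u_n(f_0)=E_0\,\Pi\big(\Psi(f)<\Psi(f_0)-r_n\mid Y\big)$$

tends to one along this sequence of truths. The sequence converges uniformly to $f_1$.

*Category.* The ball $\mathcal H^\alpha(K)$ is complete in the uniform metric. Smooth functions of norm less than $K$ are dense in it. Indeed, one can contract the argument towards the center of the cube, mollify, and multiply by a constant slightly below one.

Write $u_n$ as an integral over the data against their normal density. Fatou's lemma shows that it is lower semicontinuous in $f_0$. The sets $\bigcup_{n\ge j}\{u_n>1-1/j\}$ are therefore open, and they are dense by the construction above. Their intersection over $j$ is the required residual set.

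For $\Psi(f)+2J/n$, the term $\sqrt nB$ is replaced by $2\ell$, which obeys the same upper bound. ∎

### 6.7 Proof of Theorem 4.2

Put $\gamma=2\alpha/p<1$ and $\Lambda=\log^{c_1}n$, where $c_1$ is a large constant. Choose $j$ with $2^{jp}\asymp n_*\Lambda$, so that $j\asymp\log n$. Write

$$f_0=f_1+Ug,\qquad U=U_j,\qquad g=\eta j^{-2}g_{2^j}=\sum_l\omega_l\psi_l .$$

The function $f_1$ lies in $\mathcal H^\alpha(K)$ and is independent of $(U,g)$. By (16), the orthogonal vectors $\psi_l$ satisfy

$$|\psi_l|^2\le C\rho,\qquad \rho\asymp\Lambda^{-1-\gamma},\qquad |g|^2\asymp n_*\Lambda^{-\gamma}\log^{-4}n .$$

In particular $\sqrt n=o(|g|^2)$, and $|g|^2\le k$ for large $n$.

We compare the posteriors given $Y=f_1+Ug+\epsilon$ and $\tilde Y=f_1+\epsilon$, marking the second with a tilde. Put

$$h_1=f-f_1,\qquad \ell_1=(Y-f_1)\cdot h_1-\tfrac12|h_1|^2,\qquad F=\log\int e^{\beta\ell_1}d\Pi_\kappa,$$

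and define $\tilde F$ in the same way from $\tilde Y$. We have

$$\ell=\ell_1-U\epsilon\cdot g-\tfrac12U^2|g|^2. \tag{17}$$

By (C) at $f_0$ and at $f_1$, both $F$ and $\tilde F$ are admissible in $\beta$ and in $\kappa$.

*The functions $F$ and $\tilde F$ are close.* Put $v_l=\beta U\psi_l\cdot h_1$, so that $\sum_lv_l^2\le C\rho|h_1|^2$. Jensen's inequality in both directions gives

$$\sum_l\omega_l\langle v_l\rangle^\sim\le F-\tilde F\le\sum_l\omega_l\langle v_l\rangle. \tag{18}$$

The coefficients on the left do not depend on the signs. The left side therefore has mean zero and second moment at most $C\rho k$.

For the right side, fix everything except $\omega_l$. Write $v=v_l$, and let $\mu_\pm$ be the posteriors for $\omega_l=\pm1$. Then $d\mu_+/d\mu_-=e^{2(v-m)}$ for a constant $m$. Jensen's inequality gives $\mu_-(v)\le m\le\mu_+(v)$, and hence $m^2\le\int v^2\,d(\mu_++\mu_-)$. It follows that

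$$\mu_+(v)-\mu_-(v)=\int(v-m)\tanh(v-m)\,d(\mu_++\mu_-)\le6\int v^2\,d(\mu_++\mu_-).$$

Thus $E\,\omega_l\langle v_l\rangle\le6E\langle v_l^2\rangle$, and the right side of (18) has mean at most $C\rho k$.

Subtracting the left side of (18) from $F-\tilde F$ leaves a nonnegative variable with mean at most $C\rho k$. Since $\rho k\to\infty$, we obtain for every $\theta$ in the square

$$E|F-\tilde F|\le C\big(\rho k+\sqrt{\rho k}\big)\le C\rho k .$$

*Their derivatives are close.* Let

$$X=\langle\ell_1-J/\beta\rangle=\partial_\beta F+\frac{2\kappa}\beta\,\partial_\kappa F,$$

and define $\tilde X$ from $\tilde F$. Apply (12) in each coordinate of $\theta$, with $\Delta=C\rho k$. This gives

$$E|X-\tilde X|\le\frac{Ck\sqrt\rho}{\delta_n}\le Cn_*\Lambda^{-(1+\gamma)/2}\log^{2c+1}n .$$

Since $(1+\gamma)/2>\gamma$, the bound is $o(|g|^2)$ once $c_1$ is large enough.

*Conclusion.* By (2) and (17),

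$$n\{\Psi(f)-\Psi(f_0)\}=2f_0\cdot\epsilon+\sqrt n\,\big(G+B-\langle B\rangle\big)+2X-2U\epsilon\cdot g-U^2|g|^2 .$$

The first two terms are $O_P(\sqrt n)$ by Theorem 3.1 and (15), and $\epsilon\cdot g=O_P(|g|)$. Hence

$$\frac{\Psi(f)-\Psi(f_0)}{\|g\|_n^2}=\frac{2\tilde X}{|g|^2}-U^2+o_P(1).$$

The variable $\tilde X$ is independent of $U$, and $P(|x-U^2|\le t)\le\sqrt{2t}$ for every real $x$. The probability that the left side has absolute value at most $1/\log n$ therefore tends to zero. The theorem follows with any $c'>c_1\gamma+5$. ∎
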